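\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{An Approximation Scheme for the Best Rank-$r$ Input Bottleneck\\ of a Deep Network under Gaussian Inputs}
\author{Claude}
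\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to pass the input of a network through a rank-$r$ linear layer while changing the \textit{function} it computes as little as possible, for standard Gaussian inputs. We give an approximation scheme that uses no extra rank and allows any depth and any activation. Suppose we can evaluate a function $f$ with $\E\|f\|^4\le1$ and regularity parameter $L$, for example a bound on its root mean square gradient. The scheme returns a projection of rank at most $r$, followed by an average of $O(1/\eps)$ shifted copies of $f$, with squared error at most $(1+\eps)\opt+\eta$. Here $\opt$ is the least error of any function of $r$ linear features. The number of evaluations and real arithmetic operations is $(\log(2L/\eta))^{\poly(r/\eps)}$ times a fixed polynomial in the dimensions and $1/\eta$. Earlier guarantees for general functions had a cost exponential in both $L$ and the inverse of the additive error. The scheme can also constrain the output rank, which compresses both weight matrices of a one-hidden-layer network. For classifiers, a variant finds $r$ features that maximize top-$1$ agreement up to an additive $\eps$, again with a cost polylogarithmic in $L$ for fixed $r$ and $\eps$.
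\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the memory and arithmetic of a large network is spent on dense linear layers. Replacing such a layer by a product of two thin matrices saves both. The price is that the rest of the network sees only an $r$-dimensional projection of the layer's input, so the projection has to be chosen well. If the rest of the network is linear, the singular value decomposition (SVD) makes the best choice. We ask how close to the best choice one can come when the rest of the network is arbitrary.

\subsection{Function Approximation for Factorized Networks}

Spectral initialization \citep{khodak} obtains the two factors by truncating the SVD of a full-rank weight matrix. \citet{vodrahalli} argue that the object to approximate is the function computed by the network, and they measure the error over Gaussian inputs. They pose the problem for a whole network, and then analyze the special case of one ReLU layer with known weights. Their open problems include other activations, depths and architectures, as well as the case where the weights cannot be read directly.

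We treat whole networks through function evaluations alone. We constrain the rank at the input, and optionally at the output, and leave the nonlinear map in between free. Section~\ref{sec:discussion} relates this formulation to their single-layer problem.

\subsection{Linear Dimension Reduction for Functions}

In scientific computing, our problem is called optimal ridge approximation. The standard method takes the leading eigenvectors of $\E[\nabla f\nabla f^\top]$, known as the active subspace. This choice minimizes an upper bound on the error \citep{zahm} and is nearly stationary for the error itself \citep{constantine}. It has no bounded approximation ratio, because a small, rapid oscillation can dominate the gradients.

The closest rigorous results come from learning theory. \citet{dmn21} estimate, to additive error $\eta$, the best correlation of a bounded function with an $L$-smooth function of $r$ linear features. They use $r^{\poly(L/\eta)}$ queries, independently of the dimension, and suggest that a polynomial dependence on $L$ should be possible. \citet{dkktz} reduce the dimension using smoothed gradients, and obtain agnostic learners whose running time is polynomial in the dimension and exponential in $\poly(L/\eta)$. On the negative side, \citet{dmn19} show that $\Omega(\log L)$ queries are needed even to test whether a Boolean function depends on few features.

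Two difficulties arise when these guarantees are applied to network compression. First, $L$ can be exponential in the depth. Second, compression is most useful when the optimal error is small, and an additive guarantee then requires a small $\eta$.

\subsection{Related Algorithmic Ideas}

For an explicit point set, \citet{cw} give $(1+\eps)$-approximations for robust subspace fitting with an $\exp(\poly(r/\eps))$ term in the running time. We obtain a guarantee of this form for functions, where there is no list of points to sample from.

Several of our ingredients have known ancestors. Our balancing step is an analogue for functions of the scatter estimator of \citet{tyler} and the radial isotropic position of \citet{forster}, which \citet{hardt} connected to subspace recovery. Our decomposition of noise sensitivity is the Gaussian covariance identity \citep{houdre} with anisotropic noise, and matrices of isotropically smoothed gradients are central to \citet{dmn21} and \citet{dkktz}. We measure progress by the distance to an unknown solution, as in the relaxation method of \citet{ms54}. Guessing a test that the solution passes and then filtering by it is also the pattern of stabilizer bootstrapping \citep{cgyz}.

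\subsection{Contributions}

Two questions guide this paper:
\begin{enumerate}
\item \textit{Can one find a nearly optimal rank-$r$ bottleneck for a general network without increasing the rank?}
\item \textit{How much does the irregularity of the network have to cost?}
\end{enumerate}
For standard Gaussian inputs and $L$-regular functions (Definition~\ref{def:regular}), we prove the following.
\begin{enumerate}
\item If $\E\|f\|^4\le1$, then error $(1+\eps)\opt+\eta$ is attainable at rank $r$, in time $(\log(2L/\eta))^{\poly(r/\eps)}$ times a fixed polynomial in the dimensions and $1/\eta$ (Theorem~\ref{thm:main}). The projection may be shared across positions, as in a convolution.
\item For fixed $r$ and $\eps$, this time is polynomial in $1/\eta$ and the description length of any ReLU network satisfying the moment bound. With one hidden layer, both weight matrices can be given rank $r$ at the cost of a factor $O(1/\eps)$ in width (Corollary~\ref{cor:relu}).
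\item For classifiers, a variant finds $r$ features whose top-$1$ agreement is within an additive $\eps$ of the best, in time $(\log4L)^{\poly(r/\eps)}$ times a fixed polynomial in the dimensions (Theorem~\ref{thm:class}).
\end{enumerate}
To our knowledge, no earlier algorithm for general functions reaches relative error $1+\eps$ at the given rank in comparable time.

\subsection{Paper Outline}

Section~\ref{sec:framework} defines the problem and restates it for Hermite coefficients. Section~\ref{sec:scheme} gives the theorems and algorithms. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:proofs} contains the proofs for squared error, and Appendix~\ref{app:beyond} treats classification.

\section{Function Approximation at a Fixed Rank}\label{sec:framework}

\subsection{The Bottleneck Framework}

The input $x\in\R^{d\times n}$ has independent $\mathcal N(0,1)$ entries. Its columns represent $n$ positions with $d$ channels each, and $n=1$ is the fully connected case. For functions into $\R^m$ we write $\ip fg=\E\ip{f(x)}{g(x)}$ and $\|f\|^2=\ip ff$. Logarithms written $\log$ are in base $2$.

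\begin{definition}[Rank of a Function]
A function $g:\R^{d\times n}\to\R^m$ has \textit{input rank} at most $r$ if $g(x)=\phi(Px)$ for a measurable $\phi$ and an orthogonal projection $P$ on $\R^d$ of rank at most $r$. It has \textit{two-sided rank} at most $r$ if, in addition, its values lie in an affine subspace of dimension at most $r$. We write $\opt_r(f)$ and $\opt_r^{\leftrightarrow}(f)$ for the least value of $\|f-g\|^2$ over these two classes.
\end{definition}

A feedforward network whose first weight matrix has rank $r$ has input rank at most $r$. If it also ends in an affine layer of rank $r$, it has two-sided rank at most $r$. Conversely, one-hidden-layer ReLU networks on $\R^r$ are dense in Gaussian $L^2$ \citep{hornik}. So for $n=1$, $\opt_r^{\leftrightarrow}(f)$ is the infimum of the error over ReLU networks with affine output in which \textit{every} layer has rank at most $r$. This is the end-to-end objective of \citet[Definition 2.2]{vodrahalli}, with width and depth left free.

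\begin{definition}[Regularity]\label{def:regular}
Let $z$ be an independent copy of $x$, and let $y_t=(1-t)x+\sqrt{1-(1-t)^2}\,z$. For $L\ge1$, a function $f$ is \textit{$L$-regular} if
\[
\tfrac12\,\E\|f(x)-f(y_t)\|^2\le L\sqrt t\qquad\text{for all }t\in[0,1].
\]
\end{definition}

This is a squared-error version of the smoothness notion of \citet{dmn21}. A Lipschitz function with $\|f\|\le1$ and $\E\|\nabla f\|_F^2\le L^2$ is $L$-regular, since the left side is at most $\min(1,tL^2)$. A Boolean function of Gaussian surface area $s$ is $O(1+s)$-regular, by an inequality of Pisier and Ledoux \citep[see][Proposition 2.8]{dmn21}.

\begin{problem}[Best Rank-$r$ Bottleneck]\label{prob:main}
Given $r,\eps,\eta,L$ and the ability to evaluate an $L$-regular $f$ at chosen points, find $\hat f$ of input rank at most $r$ with $\|f-\hat f\|^2\le(1+\eps)\opt_r(f)+\eta$.
\end{problem}

Throughout, \textit{time} counts evaluations of $f$, Gaussian samples and real arithmetic operations. A symmetric eigendecomposition is exact and has cost polynomial in its dimension.

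\subsection{A Formulation with Graded Tensors}

The Hermite expansion turns a function into a sequence of tensors, and conditioning on $Px$ applies $P$ to every channel index. We work in this language. To handle input and output ranks together, we allow several blocks of coordinates. A single block suffices on a first reading.

Fix an orthogonal decomposition $\R^p=E_1\oplus\dots\oplus E_s$ and budgets $r_1,\dots,r_s$ with sum $r\ge1$. \textit{All $p\times p$ matrices below are block diagonal, and all subspaces are sums of subspaces of the blocks.} A \textit{direction} is a unit vector lying in one block. A subspace $V$ is \textit{feasible} if $\dim(V\cap E_j)\le r_j$ for every $j$, and $P_V$ denotes its orthogonal projection.

\begin{definition}[Graded Tensors]
Fix finite-dimensional Euclidean spaces $H_0,H_1,\dots$. A \textit{graded tensor} is an element $f=(f^{(k)})_{k\ge0}$ of the Hilbert space $\bigoplus_k(\R^p)^{\otimes k}\otimes H_k$. For a matrix with $\|B\|\le1$, the operator $\Gamma(B)$ acts in degree $k$ as $B^{\otimes k}\otimes I$. We set
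\[
c_f(B)=\ip f{\Gamma(B)f},\qquad \err_f(V)=\|f-\Gamma(P_V)f\|^2,\qquad \opt=\min_{V\text{ feasible}}\err_f(V).
\]
We say that $f$ is \textit{supported on} $V$ if $\Gamma(P_V)f=f$. It is \textit{$L$-regular} if $\sum_k(1-(1-t)^k)\|f^{(k)}\|^2\le L\sqrt t$ for all $t\in[0,1]$. A \textit{correlation query of accuracy $\tau$} takes $B$ and returns any number within $\tau$ of $c_f(B)$.
\end{definition}

For a function, $c_f(B)$ is the correlation between its values at two jointly Gaussian inputs, so it can be estimated by sampling.

\section{An Approximation Scheme without Extra Rank}\label{sec:scheme}

We first state the guarantees and then describe the algorithm. Complete proofs are in the appendices. In this section $\eps,\eta\in(0,1/2]$, and $K$ denotes a quantity of the form
\begin{equation}\label{eq:K}
K=(r/\eps)^{O(r^2/\eps^4)}\cdot\big(\log(2L/\eta)\big)^{O(r/\eps^4)}.
\end{equation}

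\subsection{Main Results}

\begin{theorem}[Nearly Optimal Bottlenecks]\label{thm:main}
Let $f:\R^{d\times n}\to\R^m$ be $L$-regular with $\E\|f(x)\|^4\le1$. Given $r,\eps,\eta,L$, a randomized algorithm running in time $K\cdot\poly(d,n,m,1/\eta)$ returns an orthogonal projection $P$ of rank at most $r$ and shifts $c_1,\dots,c_M\in\R^{d\times n}$, where $M=O(1/\eps)$. With probability at least $0.9$,
\[
\hat f(x)=\frac1M\sum_{j=1}^Mf(Px+c_j)\qquad\text{satisfies}\qquad\|f-\hat f\|^2\le(1+\eps)\,\opt_r(f)+\eta.
\]
The same holds for $\opt_r^{\leftrightarrow}(f)$, with output $\hat f(x)=b+\frac1M\sum_jQf(Px+c_j)$, where $b\in\R^m$ and $Q$ is an orthogonal projection of rank at most $r$.
\end{theorem}

Since $(\ln y)^k\le k!\,y$ for $y\ge1$, the time is also at most $(r/\eps)^{O(r^2/\eps^4)}\poly(d,n,m,L,1/\eta)$. The scheme is therefore fixed-parameter tractable in $(r,1/\eps)$ when $L$ and $1/\eta$ are polynomially bounded. For fixed $r$ and $\eps$, it remains polynomial when $L$ is exponentially large.

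\begin{corollary}[ReLU Networks]\label{cor:relu}
Fix $r$ and $\eps$, and let $f$ be a feedforward ReLU network on $\R^d$ with rational parameters and description length $S$.
\begin{enumerate}
\item[(a)] If $\E\|f(x)\|^4\le1$, both guarantees of Theorem~\ref{thm:main} are attained in time $\poly(S,1/\eta)$, at any depth.
\item[(b)] If $f$ has one hidden layer and an affine output layer, the two-sided $\hat f$ is a network of the same kind. It is $O(1/\eps)$ times as wide, and both of its weight matrices have rank at most $r$.
\item[(c)] If $f$ is as in (b) and has no biases, no moment bound is needed and the time is $\poly(S,\log(1/\eta))$.
\end{enumerate}
\end{corollary}

Both statements follow from a deterministic result.

\begin{theorem}[Graded Tensors]\label{thm:tensor}
Let $f$ be an $L$-regular graded tensor with $\|f\|\le1$. Using $K\cdot\poly(p)$ operations and correlation queries, each of accuracy $\eta/(K\cdot\poly(p))$, one can deterministically find a feasible $V$ with $\err_f(V)\le(1+\eps)\opt+\eta$.
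\end{theorem}

A unit tensor of order $k$ is $\sqrt k$-regular. Theorem~\ref{thm:tensor} thus includes Tucker approximation with a shared factor, with a number of queries polylogarithmic in the order for fixed $r$ and $\eps$.

For classification, let $\Delta_m$ be the probability simplex in $\R^m$. For $f:\R^{d\times n}\to\Delta_m$ and $V\subseteq\R^d$, define
\[
\acc_f(V)=\E\Big[\max_i\,\E[f_i(x)\mid P_Vx]\Big].
\]
If $f$ is the one-hot encoding of a classifier, this is the largest probability with which a classifier that reads only $P_Vx$ can agree with it.

\begin{theorem}[Top-$1$ Agreement]\label{thm:class}
Let $f:\R^{d\times n}\to\Delta_m$ be measurable. Given $r,\eps,L$, each of the following can be done with probability at least $0.9$ in time $(\log4L)^{\poly(r/\eps)}\poly(d,n,m)$.
\begin{enumerate}
\item[(a)] If $f$ is $L$-regular, estimate $\acc^*=\sup_{\dim V\le r}\acc_f(V)$ to within $\eps$, and find $V$ with $\dim V\le r$ and $\acc_f(V)\ge\acc^*-\eps$.
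\item[(b)] With no assumption on $f$, find $V$ with $\dim V\le r$ such that $\acc_f(V)\ge\ip fg-\eps$ for every $L$-regular $\Delta_m$-valued $g$ of input rank at most $r$.
\end{enumerate}
\end{theorem}

\subsection{Balancing the Noise}

A \textit{noise matrix} is a matrix $N$ with $0\prec N\preceq I$. Let $U_N$ be the span of its eigenvectors with eigenvalue at most $1/2$. These are the directions that receive little noise. For any $0\preceq N\preceq I$, put
\[
D(N)=I-\Gamma(I-N),
\]
so that $\ip u{D(N)u}$ is the sensitivity of $u$ to the noise $N$. We split this sensitivity among directions. Write $N_a=N^{1/2}aa^\top N^{1/2}$ and, in degree $k$,
\[
\Gamma'(X;Y)=\sum_{i=1}^kX^{\otimes(i-1)}\otimes Y\otimes X^{\otimes(k-i)},\qquad
C_N(a)=\int_0^1\Gamma'(I-tN;N_a)\,dt.
\]
Over an orthonormal basis of directions, the operators $C_N(a)$ are positive semidefinite and sum to $D(N)$. Moreover, $C_N(a)$ annihilates everything supported on a subspace orthogonal to $N^{1/2}a$. Hence $C_N(a)$ detects dependence on a direction, as a squared derivative does, while having norm at most $1$.

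The algorithm uses discrete versions of these operators. For an integer $\ell\ge1$, let
\begin{gather*}
G(N)=\sum_{l=1}^{\ell}D(2^{-l}N),\qquad T_N(a)=\sum_{l=1}^\ell2^{-l}\,\Gamma'(I-2^{-l}N;N_a),\\
A_N(a)=\tfrac12\big(G(N)-G(N-N_a/2)\big).
\end{gather*}
The operator $A_N(a)$ is a combination of $2\ell$ operators $\Gamma(B)$ with coefficients $\pm1/2$. We will see that $0\preceq A_N(a)\preceq C_N(a)$.

\begin{definition}[Balanced Noise]
A noise matrix $N$ is \textit{$\lambda$-balanced} for $u$ if
\begin{align}
\ip u{C_N(a)u}&\le5\lambda&&\text{for every direction }a,\label{eq:B1}\\
\ip u{A_N(a)u}&\ge\lambda/16&&\text{for every direction }a\in U_N.\label{eq:B2}
\end{align}
\end{definition}

Algorithm~\ref{alg:balance} finds such a matrix. Its updates are multiplicative, which allows it to reach exponentially small noise levels in polynomially many steps.

\begin{algorithm}[ht]
\caption{Balance$(u,\lambda)$}\label{alg:balance}
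\begin{algorithmic}[1]
\REQUIRE correlation queries to $u$, level $\lambda\in(0,1]$, number of scales $\ell$
\STATE Set $N:=I$ and $h:=\lceil\log(1/\lambda)\rceil$.
\FOR{$\mu=2^h\lambda,\ 2^{h-1}\lambda,\ \dots,\ \lambda$}
\REPEAT
\STATE Compute a symmetric $\hat S$ with $|a^\top\hat Sa-\ip u{T_N(a)u}|\le\mu/8$ for all directions $a$.
\STATE If some direction $a$ has $a^\top\hat Sa>3\mu$, set $N:=N-N_a/2$.
\STATE Otherwise, if some direction $a\in U_N$ has $a^\top\hat Sa<3\mu/8$, set $N:=N+N_a$.
\UNTIL{neither update applies}
\ENDFOR
\STATE \textbf{Return:} $N$.
\end{algorithmic}
\end{algorithm}

\subsection{Branching and Filtering}

Algorithm~\ref{alg:main} uses the parameters
\begin{equation}\label{eq:params}
R=\Big\lceil\frac{641r}{\eps^2}\Big\rceil,\qquad J=\Big\lceil\frac{640R}{\eps^2}\Big\rceil,\qquad\zeta=\frac{\eps}{64\sqrt R},\qquad\ell=\Big\lceil2\log\frac{10RL}{\eps^2\eta}\Big\rceil.
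\end{equation}

\begin{algorithm}[ht]
\caption{Branch and Filter}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE correlation queries to $f$, budgets $r_j$, $\eps\le1/3$, $\eta$, $L$
\FOR{$\beta=\eta,2\eta,4\eta,\dots$, up to the first value that is at least $1$}
\STATE Let $N:=\text{Balance}(f,\eps^2\beta/(40r))$ and $U_0:=U_N$. If $\dim U_0>R$, skip this $\beta$.
\STATE Take $U_0$ as the ambient space. Set $f_0:=\Gamma(P_{U_0})f$ and $\lambda:=\eps^2\beta/(10R)$.
\FOR{each node $u$ of depth at most $J$ in the following tree, whose root is $f_0$}
\STATE Let $N:=\text{Balance}(u,\lambda)$.
\IF{$U_N$ is feasible}
\STATE Record $U_N$. Give $u$ the single child $(1-\eps)u+\eps f_0$.
\ELSE
\STATE Choose $j$ and a subspace of $U_N\cap E_j$ of dimension $r_j+1$.
\STATE For each $a$ in a $\zeta$-net of its unit sphere, give $u$ the child $u-A_N(a)u$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Return:} the recorded $V$ with the largest queried value of $c_f(P_V)$.
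\end{algorithmic}
\end{algorithm}

\begin{proof}[Sketch for Theorem~\ref{thm:tensor}]
Take $\beta$ comparable to $\opt+\eta$. The first balancing step produces a space of dimension $O(r/\eps^2)$ that contains a nearly optimal feasible subspace. Let $g_0$ be the corresponding solution. We look for a path in the tree along which $\|u-g_0\|^2$ falls.

If $U_N$ is too large, it contains a direction $a$ for which $A_N(a)$ annihilates $g_0$. Because $N$ is balanced, that same operator removes a definite amount from $u$. It is enough to guess $a$ to precision $\zeta$, which is independent of $L$ and $\eta$, because the matrix $N$ carries the remaining digits.

If $U_N$ is feasible, then $u$ is almost supported on it. Either $u$ is close to $f_0$, so that $U_N$ is a good answer, or a step toward $f_0$ brings $u$ closer to $g_0$.

The distance $\|u-g_0\|^2$ starts at no more than $\beta$, and each step lowers it by at least $\beta/J$. So the depth does not depend on the size of $\opt$, and this yields relative error.
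\end{proof}

\section{Discussion}\label{sec:discussion}

\begin{remark}[Exact Optimization Is Hard at Rank One]
The superpolynomial dependence on $1/\eps$ is unavoidable unless Clique is easy. The reduction is a standard one for tensors \citep{hillar}. For a graph on $d$ vertices with nonempty edge set $\mathcal E$ and clique number $\omega$, let $f(x)=(x_ix_j)_{ij\in\mathcal E}/\sqrt{3|\mathcal E|}$. Then $f$ is $1$-regular and $\E\|f(x)\|^4\le1$. For a unit vector $v$ we have $\E[x_ix_j\mid v^\top x]=v_iv_j((v^\top x)^2-1)$. The theorem of \citet{ms65} states that $\max_v\sum_{ij\in\mathcal E}2v_i^2v_j^2=1-1/\omega$. Hence
\[
\opt_1(f)=\frac{|\mathcal E|-1+1/\omega}{3|\mathcal E|},
\]
and the projection in a solution of Problem~\ref{prob:main} with $\eps=\eta=d^{-4}/4$ determines $\omega$.
\end{remark}

\begin{remark}[The Single ReLU Layer]
\citet{vodrahalli} approximate $\sigma(W^\top x)$ by $\sigma(Y^\top x)$, where $\sigma$ is the ReLU and $Y$ has rank $r$. Their Theorem 3.3 asserts that an optimal $Y$ has its columns in the span of $r$ singular vectors of $W$. That assertion fails in general, and we do not use it. Let
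\[
\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi,
\]
and take $r=1$ and $W=[e_1,\ e_2/2,\ e_2/2]$. By their reduction to correlations, which is valid, the best line $(\cos\theta,\sin\theta)$ maximizes $\kappa(\cos\theta)^2+\frac12\kappa(\sin\theta)^2$ on $[0,\pi/2]$. The derivative is $1/(2\pi)$ at $0$ and $-1/\pi$ at $\pi/2$, so neither singular direction is optimal.

Our benchmark $\opt_r$ is at most the optimum of their problem. Our output has the same rank as theirs, but it uses biases and $O(1/\eps)$ times as many units.
\end{remark}

\begin{remark}[Scope]
For a deep network, the output reuses the inner layers of $f$ and does not compress them. This also explains why we avoid the exponential cost in $L$ of \citet{dkktz}, who must produce a hypothesis that makes no further calls to $f$. Unlike the tester of \citet{dmn21}, our algorithms are adaptive, and their query complexity grows polynomially with $d$. Their tester also certifies smoothness of the low-rank function, which ours does not. Finally, the constants in \eqref{eq:params} are too large for practical use, and we report no experiments.
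\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Gaussian inputs and fixed $r$ and $\eps$, a rank-$r$ bottleneck with error $(1+\eps)\opt+\eta$ can be found in time polynomial in the dimensions, $1/\eta$ and $\log L$, for every $L$-regular function with fourth moment at most one. Depth and activation affect the running time only through $L$ and the cost of an evaluation.

Several questions remain: 1) whether the power of $\log(2L/\eta)$ in \eqref{eq:K} can be made an absolute constant; 2) whether the exponent $r^2$ can be lowered; 3) whether the result extends to non-Gaussian inputs, such as the true inputs of a hidden layer; 4) whether $\acc^*$ can be estimated with a number of queries that is both polylogarithmic in $L$ and independent of $d$; 5) whether balancing alone gives a useful initialization in practice.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Background on Hermite Expansions and Tensor Powers}

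We use the following standard facts \citep[Chapter 4]{janson}. The Hermite expansion maps square-integrable functions $f:\R^{d\times n}\to\R^m$ isometrically to graded tensors, with $p=d$ and $H_k=(\R^n)^{\otimes k}\otimes\R^m$. Under this map, $\Gamma(B)$ is given by Mehler's formula
\begin{equation}\label{eq:mehler}
(\Gamma(B)f)(x)=\E_z\,f\big(B^\top x+(I-B^\top B)^{1/2}z\big),
\end{equation}
where $z$ is an independent copy of $x$. In particular $\Gamma(P_V)f=\E[f\mid P_Vx]$, and the two definitions of $L$-regularity agree.

For general graded tensors, $\Gamma(B)\Gamma(B')=\Gamma(BB')$ and $\Gamma(B)^*=\Gamma(B^\top)$. Thus $\Gamma(P_V)$ is an orthogonal projection, and $\err_f(V)=\|f\|^2-c_f(P_V)$. If $g$ is supported on a feasible $V$, then $\Gamma(B)g$ is supported on the feasible subspace $BV$. The series defining $c_f$ converges uniformly, so $\opt$ is attained by compactness.

Tensor products of positive semidefinite matrices are monotone in each factor. It follows that $0\preceq D(N)\preceq I$ and that $D(N)$ increases with $N$. It also follows that for $X,Y\succeq0$, the operator $\Gamma'(X;Y)$ is positive semidefinite and increases with both $X$ and $Y$. Finally, $\Gamma'(X;Y)$ is the derivative of $\Gamma(X+tY)$ at $t=0$. All these operators preserve degree, so identities and inequalities between them can be checked one degree at a time.

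We measure the part of $u$ that lies beyond the $\ell$ scales by the seminorm
\[
[u]^2=\ip u{D(2^{-\ell}I)u}=\sum_k\big(1-(1-2^{-\ell})^k\big)\|u^{(k)}\|^2.
\]
A degree-preserving contraction does not increase $[\,\cdot\,]$. An $L$-regular $f$ has $[f]^2\le L2^{-\ell/2}$.

\subsection{Operator Inequalities}

\begin{lemma}[Splitting the Noise Sensitivity]\label{lem:split}
Let $N$ be a noise matrix.
\begin{enumerate}
\item[(a)] For each $u$, the map $a\mapsto\ip u{C_N(a)u}$ is a positive semidefinite quadratic form on each block. For every orthonormal basis of directions, $\sum_iC_N(a_i)=D(N)$. Hence $0\preceq C_N(a)\preceq\|a\|^2D(N)$.
\item[(b)] If $g$ is supported on $V$ and $a\perp N^{1/2}V$, then $C_N(a)g=0$.
\item[(c)] $I-\Gamma(P_{U_N})\preceq2D(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $C_N(a)$ is positive semidefinite and linear in $aa^\top$. We have $\sum_iN_{a_i}=N$, and the fundamental theorem of calculus gives
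\begin{equation}\label{eq:ftc}
\int_0^{t_0}\Gamma'(I-tN;N)\,dt=D(t_0N)\qquad(0\le t_0\le1).
\end{equation}

(b) Here $N_aP_V=0$, and every summand of $\Gamma'(I-tN;N_a)\Gamma(P_V)$ has this tensor factor.

(c) Both sides are diagonal in the tensor powers of an eigenbasis of $N$. On a basis tensor whose factors have eigenvalues $\nu_1,\dots,\nu_k$, the right side equals $2(1-\prod_i(1-\nu_i))$. The left side equals $1$ if some $\nu_i>1/2$, and equals $0$ otherwise.
\end{proof}

\begin{lemma}[Finite Differences]\label{lem:fd}
Let $N$ be a noise matrix and $a$ a direction. Write $T=T_N(a)$.
\begin{enumerate}
\item[(a)] $0\preceq\frac14T\preceq A_N(a)\preceq C_N(a)\preceq T+D(2^{-\ell}I)$.
\item[(b)] If $N+N_a\preceq I$, then $G(N+N_a)-G(N)\preceq T$.
\item[(c)] For $\alpha\in[0,1]$, we have $0\preceq G(N)-G(N-\alpha N_a)-\alpha T\preceq\alpha^2G(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
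Note that $0\preceq N_a\preceq N$. The operator $Z(t)=\Gamma'(I-tN;N_a)$ is positive semidefinite and decreasing in $t\in[0,1]$. Therefore
\begin{equation}\label{eq:dyadic}
\int_t^{2t}Z\ \preceq\ tZ(t)\ \preceq\ 2\int_{t/2}^tZ\qquad(0<t\le1/2).
\end{equation}
We also have
\begin{equation}\label{eq:dG}
\frac{d}{d\theta}G(N+\theta N_a)=\sum_{l=1}^\ell2^{-l}\,\Gamma'\big(I-2^{-l}(N+\theta N_a);N_a\big).
\end{equation}
In the setting of (b), the right side of \eqref{eq:dG} is at most $T$ for $\theta\in[0,1]$. Integrating proves (b).

For $\theta\in[-1/2,0]$ we have $N/2\preceq N+\theta N_a\preceq N$. So the right side of \eqref{eq:dG} lies between $T$ and $\sum_l2^{-l}Z(2^{-l-1})$. The latter is at most $4C_N(a)$ by \eqref{eq:dyadic}. Integrating over $\theta$ and halving gives $\frac14T\preceq A_N(a)\preceq C_N(a)$. Next, \eqref{eq:dyadic} gives $\int_{2^{-\ell}}^1Z\preceq T$, and \eqref{eq:ftc} gives $\int_0^{2^{-\ell}}Z\preceq D(2^{-\ell}N)\preceq D(2^{-\ell}I)$. This proves (a).

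For (c), fix $t=2^{-l}$ and put $X=I-tN$. In degree $k$,
\[
D(tN)-D(tN-\alpha tN_a)-\alpha tZ(t)=\sum_{\substack{F\subseteq\{1,\dots,k\}\\|F|\ge2}}(\alpha tN_a)^{\otimes F}\otimes X^{\otimes F^c},
\]
where the superscripts indicate the positions of the factors. The sum is positive semidefinite. It is at most
\[
\alpha^2\sum_{F\ne\emptyset}(tN)^{\otimes F}\otimes X^{\otimes F^c}=\alpha^2(I-X^{\otimes k})=\alpha^2D(tN).
\]
Summing over $l$ proves (c).
\end{proof}

\subsection{Finding Balanced Noise}

\begin{lemma}[Balancing]\label{lem:balance}
Suppose $\|u\|\le1$, $2^{-\ell}\le\lambda\le1$ and $[u]^2\le\lambda$. Then Algorithm~\ref{alg:balance} returns a $\lambda$-balanced noise matrix for $u$. It can be implemented with $\poly(p\ell)$ operations and correlation queries to $u$ of accuracy $\lambda/(30p\ell)^3$.
\end{lemma}

\begin{proof}
\textit{The updates are valid.} The first update gives a matrix between $N/2$ and $N$. For $a\in U_N$, the second gives $N+N_a\preceq N^{1/2}(I+P_{U_N})N^{1/2}\preceq I$. So $N$ remains a noise matrix.

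\textit{The output is balanced.} When the inner loop ends at level $\mu$, we have $\ip u{T_N(a)u}\le25\mu/8$ for all directions, and $\ip u{T_N(a)u}\ge\mu/4$ for directions in $U_N$. Since $[u]^2\le\mu$, Lemma~\ref{lem:fd}(a) shows that $N$ is $\mu$-balanced.

\textit{There are few updates.} Let
\[
\Phi(N)=\ip u{G(N)u},\qquad\Psi=\Phi(N)/\mu-\ln\det N.
\]
Both terms of $\Psi$ are nonnegative, and $\det(N+\theta N_a)=(1+\theta)\det N$.

At an update of the first kind, $\ip u{T_N(a)u}\ge2\mu$. By Lemma~\ref{lem:fd}(a), $\Phi$ falls by $2\ip u{A_N(a)u}\ge\mu$, so $\Psi$ falls by at least $1-\ln2$. At an update of the second kind, $\ip u{T_N(a)u}\le\mu/2$. By Lemma~\ref{lem:fd}(b), $\Psi$ falls by at least $\ln2-1/2$. Both amounts exceed $1/6$.

Initially $\mu\ge1$ and $N=I$, so $\Psi\le\ell$. At the end of a level, \eqref{eq:B1} and Lemma~\ref{lem:split}(a) give $\Phi(N)\le\ell\ip u{D(N)u}\le5p\ell\mu$. Halving $\mu$ therefore raises $\Psi$ by at most $5p\ell$, and there are $h\le\ell$ halvings. Consequently there are at most $36p\ell^2$ updates, and at all times
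\[
\Phi(N)\le\mu\Psi\le6p\ell^2\mu.
\]

\textit{Computing $\hat S$.} Put $\alpha=1/(200p^2\ell^2)$. For a direction $a$, the quotient $(\Phi(N)-\Phi(N-\alpha N_a))/\alpha$ is within $\alpha\Phi(N)\le0.03\mu/p$ of $\ip u{T_N(a)u}$, by Lemma~\ref{lem:fd}(c). Computing the quotient takes $2\ell$ queries, whose errors contribute at most $2\ell\lambda/(\alpha(30p\ell)^3)\le0.02\mu/p$. We do this for the basis directions $e_i$, and for $(e_i+e_{i'})/\sqrt2$ within each block. Polarization then gives every entry of the quadratic form to within $0.1\mu/p$. The error in operator norm is at most $0.1\mu\le\mu/8$.
\end{proof}

\subsection{Reducing the Dimension}

\begin{lemma}[Correlation with Low-Rank Tensors]\label{lem:cross}
Let $N$ be $\lambda$-balanced for $f$, and let $g$ be supported on a feasible subspace $V$. Then
\[
\ip f{D(N)g}^2\le5r\lambda\,\ip g{D(N)g}.
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis of directions whose first $r'\le r$ members span $N^{1/2}V$. By Lemma~\ref{lem:split}(a) and (b), $\ip f{D(N)g}=\sum_{i\le r'}\ip f{C_N(a_i)g}$. By Cauchy--Schwarz, its square is at most
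\[
\sum_{i\le r'}\ip f{C_N(a_i)f}\cdot\sum_{i\le r'}\ip g{C_N(a_i)g}.
\]
The first sum is at most $5r\lambda$ by \eqref{eq:B1}. The second equals $\ip g{D(N)g}$.
\end{proof}

\begin{lemma}[A Small Space Contains a Good Solution]\label{lem:reduce}
Suppose $\opt\le\beta$, and let $N$ be $\lambda_0$-balanced for $f$, where $\lambda_0=\eps^2\beta/(40r)$. Put $U_0=U_N$ and $f_0=\Gamma(P_{U_0})f$. Then $\dim U_0\le R$. Moreover, some $g_0$ supported on a feasible subspace of $U_0$ satisfies
\[
\|f_0-g_0\|^2\le\beta\qquad\text{and}\qquad\|f-g_0\|^2\le\opt+3\eps\beta.
\]
\end{lemma}

\begin{proof}
Let $V^*$ be optimal. Write $g=\Gamma(P_{V^*})f$, $w=f-g$ and $D=D(N)$.

The space $U_0\cap(N^{1/2}V^*)^\perp$ has an orthonormal basis of at least $\dim U_0-r$ directions. For each such direction $a$ we have $C_N(a)g=0$. By \eqref{eq:B2} and Lemma~\ref{lem:fd}(a),
\[
\lambda_0/16\le\ip f{C_N(a)f}=\ip w{C_N(a)w}.
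\]
The right sides sum to at most $\|w\|^2\le\beta$. Hence $\dim U_0\le r+640r/\eps^2\le R$.

The tensor $g-Dg=\Gamma(I-N)g$ is supported on a feasible subspace. Optimality of $g$ therefore gives $\|w+Dg\|^2\ge\|w\|^2$. Since $D^2\preceq D$,
\[
0\le2\ip w{Dg}+\|Dg\|^2\le2\ip f{Dg}-\ip g{Dg}.
\]
Together with Lemma~\ref{lem:cross}, this yields $\ip g{Dg}\le20r\lambda_0$.

Set $g_0=\Gamma(P_{U_0})g$, which is supported on $P_{U_0}V^*$. By Lemma~\ref{lem:split}(c), $\|g-g_0\|^2\le40r\lambda_0=\eps^2\beta$. Thus
\[
\|f-g_0\|^2\le\big(\sqrt{\opt}+\eps\sqrt\beta\big)^2\le\opt+3\eps\beta.
\]
Finally, $f_0-g_0=\Gamma(P_{U_0})w$ has squared norm at most $\beta$.
\end{proof}

\subsection{Progress in the Search Tree}

In this subsection the ambient space is $U_0$, with blocks $U_0\cap E_j$ and dimension at most $R$. We fix $g_0$ supported on a feasible $V_0\subseteq U_0$. We take $\eps\le1/3$, $\lambda=\eps^2\beta/(10R)$ and $\zeta=\eps/(64\sqrt R)$, and let $N$ be $\lambda$-balanced for a node $u$. By \eqref{eq:B1} and Lemma~\ref{lem:split}(a) and (c),
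\begin{equation}\label{eq:near}
\ip u{D(N)u}\le\eps^2\beta/2,\qquad\|u-\Gamma(P_{U_N})u\|^2\le\eps^2\beta.
\end{equation}

\begin{lemma}[Infeasible Nodes]\label{lem:filter}
Suppose $\|u-g_0\|^2\le\beta$ and $U_N$ is not feasible. Then some child $u'$ of $u$ satisfies $\|u'-g_0\|^2\le\|u-g_0\|^2-\lambda/64$.
\end{lemma}

\begin{proof}
The chosen subspace of $U_N\cap E_j$ has dimension $r_j+1$, so it contains a unit vector $a^*\perp N^{1/2}V_0$. Let $a$ be a unit vector of the net with $\|a-a^*\|\le\zeta$, and write $A=A_N(a)$.

By Lemma~\ref{lem:split}(b), $a^*$ is a null vector of the positive semidefinite form $b\mapsto\ip{g_0}{C_N(b)g_0}$. Hence
\[
\ip{g_0}{Ag_0}\le\ip{g_0}{C_N(a)g_0}=\ip{g_0}{C_N(a-a^*)g_0}\le\zeta^2\ip{g_0}{D(N)g_0}.
\]
By \eqref{eq:near}, $\ip{g_0}{D(N)g_0}\le2\ip u{D(N)u}+2\|u-g_0\|^2\le3\beta$.

Since $0\preceq A\preceq I$, we have $\|Au\|^2\le\ip u{Au}$ and $2\ip{g_0}{Au}\le\frac12\ip u{Au}+2\ip{g_0}{Ag_0}$. Using \eqref{eq:B2},
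\begin{align*}
\|u-Au-g_0\|^2-\|u-g_0\|^2&=-2\ip u{Au}+2\ip{g_0}{Au}+\|Au\|^2\\
&\le-\tfrac12\ip u{Au}+2\ip{g_0}{Ag_0}\\
&\le-\lambda/32+6\zeta^2\beta.
\end{align*}
The claim follows because $6\zeta^2\beta=60\lambda/4096\le\lambda/64$.
\end{proof}

\begin{lemma}[Feasible Nodes]\label{lem:blend}
Suppose $\|f_0-g_0\|^2\le\beta$, and let $u'=(1-\eps)u+\eps f_0$. Then
\[
\err_{f_0}(U_N)\le\|f_0-g_0\|^2+7\eps\beta\qquad\text{or}\qquad\|u'-g_0\|^2\le\|u-g_0\|^2-\eps^2\beta.
\]
\end{lemma}

\begin{proof}
Write $\gamma=\|f_0-g_0\|^2$. Suppose first that $\|f_0-u\|^2\le\gamma+3\eps\beta$, which is at most $2\beta$. By \eqref{eq:near},
\[
\err_{f_0}(U_N)\le\|f_0-\Gamma(P_{U_N})u\|^2\le\big(\|f_0-u\|+\eps\sqrt\beta\big)^2\le\gamma+(3+2\sqrt2+\eps)\eps\beta\le\gamma+7\eps\beta.
\]
Otherwise,
\begin{align*}
\|u'-g_0\|^2&=(1-\eps)\|u-g_0\|^2+\eps\gamma-\eps(1-\eps)\|f_0-u\|^2\\
&\le\|u-g_0\|^2+\eps^2\gamma-3\eps^2(1-\eps)\beta\\
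&\le\|u-g_0\|^2-\eps^2\beta.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs for Section~\ref{sec:scheme}}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
We show that Algorithm~\ref{alg:main} has error at most $(1+20\eps)\opt+11\eps\eta$. The theorem follows by running it with $\eps/20$.

\textit{Lemma~\ref{lem:balance} applies at every call.} Every node is obtained from $f$ by degree-preserving contractions and convex combinations. So $\|u\|\le1$ and
\[
[u]^2\le[f]^2\le L2^{-\ell/2}\le\eps^2\eta/(10R).
\]
The right side is at least $2^{-\ell}$, and every level passed to Balance lies between it and $1$.

\textit{Error.} One of the values of $\beta$ satisfies $\opt\le\beta\le2\opt+\eta$. For this value, take $g_0$ from Lemma~\ref{lem:reduce}. Call a recorded subspace $V\subseteq U_0$ \textit{good} if $\err_{f_0}(V)\le\|f_0-g_0\|^2+7\eps\beta$.

Suppose no good subspace is recorded. At the root, $\|u-g_0\|^2\le\beta$. Since $\eps^2\beta\ge\lambda/64$, Lemmas~\ref{lem:filter} and \ref{lem:blend} give a path of $J+1$ steps along which this quantity falls by at least $\lambda/64\ge\beta/J$ per step. It would become negative, which is impossible.

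So a good $V$ is recorded. Since $f-f_0$ is orthogonal to all tensors supported on $U_0$,
\[
\err_f(V)=\|f-f_0\|^2+\err_{f_0}(V)\le\|f-g_0\|^2+7\eps\beta\le\opt+10\eps\beta.
\]
With queries of accuracy $\eps\eta/2$, the final selection loses at most a further $\eps\eta$.

\textit{Cost.} There are $O(\ell)$ values of $\beta$. Normalizing the points of a grid gives a $\zeta$-net of size $(r/\eps)^{O(r)}$, so each tree has $(r/\eps)^{O(rJ)}$ nodes.

Extend matrices on $U_0$ by zero to $\R^p$. A node of depth at most $J$ is stored as a formal sum $u=\sum_i\theta_i\Gamma(B_i)f$ with $\|B_i\|\le1$. By induction on the depth, it has at most $(2\ell+1)^J$ terms, and $\sum_i|\theta_i|\le(\ell+1)^J$. Queries to $u$ are answered through
\[
c_u(B)=\sum_{i,i'}\theta_i\theta_{i'}\,c_f(B_i^\top BB_{i'}).
\]
This multiplies the number of queries by at most $(2\ell+1)^{2J}$ and their error by at most $(\ell+1)^{2J}$. Since $J=O(r/\eps^4)$ and $\ell=O(\log(r/\eps)+\log(2L/\eta))$, Lemma~\ref{lem:balance} gives the stated bounds.
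\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Reduction to graded tensors.} For input rank, use the Hermite expansion of $f$ with the single block $\R^d$, and put $Q=I$ below. By \eqref{eq:mehler}, $c_f(B)=\E\ip{f(x)}{f(y)}$, where $y=B^\top x+(I-B^\top B)^{1/2}z$.

For two-sided rank, use the blocks $\R^d\oplus\R^m$, each with budget $r$. Discard the constant term of $f$. Regard its Hermite coefficient of order $k$ as a tensor of degree $k+1$, with $k$ indices in the first block and the output index in the second. The $k$ position indices form the auxiliary space. Then $\Gamma(B\oplus B')$ acts by $f-\E f\mapsto B'\,\Gamma(B)(f-\E f)$. This graded tensor is $2L$-regular, because $1-(1-t)^{k+1}\le t+1-(1-t)^k$. Its correlation at $B\oplus B'$ is $\E\ip{f(x)}{B'(f(y)-f(y'))}$, where $y'$ is an independent input.

In both cases, a correlation is the mean of a random variable with second moment at most $4$, by Cauchy--Schwarz and the moment bound. A median of means of $O(\tau^{-2}\log(1/\delta))$ fresh samples estimates it to accuracy $\tau$ with failure probability $\delta$. By a union bound, with probability $0.95$ we can run Theorem~\ref{thm:tensor} with parameters $\eps/3$ and $\eta/2$ within the stated time.

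\textit{Building the predictor.} Let $P$ and $Q$ be the resulting projections. The orthogonal projection of $f$ onto the space of functions $b+Q\phi(Px)$ is
\[
g(x)=(I-Q)\E f+Q\,\E[f\mid Px].
\]
Its error
\[
\|f-g\|^2=\|(I-Q)(f-\E f)\|^2+\|Q(f-\E[f\mid Px])\|^2
\]
equals the error in the tensor problem. Hence the tensor optimum is $\opt_r(f)$ or $\opt_r^{\leftrightarrow}(f)$, respectively.

Draw independent inputs $z_1,\dots,z_M$ with $M=\lceil60/\eps\rceil$, and set
\[
\hat f(x)=\frac1M\sum_{j=1}^M\Big((I-Q)f(z_j)+Qf\big(Px+(I-P)z_j\big)\Big).
\]
This function has the required form and lies almost surely in the same space as $g$. Thus $\|f-\hat f\|^2=\|f-g\|^2+\|g-\hat f\|^2$. Each summand has mean $g$, and its mean squared distance from $g$ is $\|f-g\|^2$. So $\E\|g-\hat f\|^2=\|f-g\|^2/M$. By Markov's inequality, $\|f-\hat f\|^2\le(1+\eps/3)\|f-g\|^2$ with probability at least $0.95$. The theorem follows from $(1+\eps/3)^2\le1+\eps$ and $(1+\eps/3)\eta/2\le\eta$.
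\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
(a) The Lipschitz constant of $f$ is at most the product of the norms of its weight matrices. We may therefore take $\log L=\poly(S)$.

(b) Write $f(x)=W_2^\top\sigma(W_1^\top x+b_1)+b_2$. The weight matrices of $\hat f$ consist of $M$ copies of $PW_1$ side by side, and $M$ copies of $W_2Q/M$ stacked. The shifts change only the biases.

(c) Divide $f$ by a factor $2^{\poly(S)}$ so that $\|f\|\le1$, and divide $\eta$ by the square of this factor. Write $f(x)=\sum_iv_i\sigma(w_i^\top x)$ with all $w_i\ne0$. For standard Gaussians $\xi,\xi'$ with correlation $\rho$, we have $\E[\sigma(\xi)\sigma(\xi')]=\kappa(\rho)/2$ \citep{cho}. The two-sided correlation at $B\oplus B'$ therefore equals
\[
\frac12\sum_{i,j}v_i^\top B'v_j\,\|w_i\|\|w_j\|\left(\kappa\Big(\frac{w_i^\top Bw_j}{\|w_i\|\|w_j\|}\Big)-\kappa(0)\right).
\]
For input rank, take $B'=I$ and omit $\kappa(0)$. These expressions can be evaluated to accuracy $\tau$ in time $\poly(S,\log(1/\tau))$. The proof of Theorem~\ref{thm:main} used the fourth moment, and incurred the factor $\poly(1/\eta)$, only to estimate correlations.
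\end{proof}

\section{Beyond Squared Error}\label{app:beyond}

Lemma~\ref{lem:filter} does not refer to the objective. To prove Theorem~\ref{thm:class}, we keep that lemma and replace the step toward $f_0$ by a projected gradient step. We use the single block $\R^d$. Note that $\acc_f(V)$ is the maximum of $\ip fg$ over $\Delta_m$-valued $g$ supported on $V$. Such functions have norm at most $1$, and by \eqref{eq:mehler} each $\Gamma(B)$ maps $\Delta_m$-valued functions to $\Delta_m$-valued functions.

\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
We prove the statement with error $6\eps$ for $\eps\le1/3$, which suffices after rescaling. For use in part (b), we allow each evaluation at $x$ to return an independent random point of $\Delta_m$ with mean $f(x)$. Set
\[
q=\lceil\log(1/\eps)\rceil,\qquad\lambda_0=\frac{\eps^2}{5rq^2},\qquad R=\Big\lceil\frac{16}{\lambda_0}\Big\rceil,\qquad\beta=1,\qquad\lambda=\frac{\eps^2}{10R}\le\lambda_0.
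\]
Define $J$ and $\zeta$ from this $R$ as in \eqref{eq:params}, and let $\ell=\lceil2\log(J^2L/\lambda)\rceil$.

\textit{Reducing the dimension.} Let $N$ be $\lambda_0$-balanced for $f$, and put $U_0=U_N$ and $f_0=\Gamma(P_{U_0})f$. Summing \eqref{eq:B2} over a basis of $U_0$ gives $\dim U_0\le R$.

Let $g$ be any $\Delta_m$-valued function of input rank at most $r$. Lemma~\ref{lem:cross} gives $|\ip f{D(N)\Gamma((I-N)^i)g}|\le\eps/q$ for each $i\ge0$. The sum over $i<q$ telescopes, so
\[
\ip f{\Gamma((I-N)^q)g}\ge\ip fg-\eps.
\]
In the eigenbasis of $N$, the operator $(I-\Gamma(P_{U_0}))\Gamma((I-N)^q)$ is diagonal with entries in $[0,2^{-q}]$, and $2^{-q}\le\eps$. Hence $g_0=\Gamma(P_{U_0}(I-N)^q)g$ satisfies
\begin{equation}\label{eq:g0}
\ip{f_0}{g_0}=\ip f{g_0}\ge\ip fg-2\eps.
\end{equation}
The function $g_0$ is $\Delta_m$-valued and is supported on a subspace of $U_0$ of dimension at most $r$.

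\textit{The tree.} Build the tree of Algorithm~\ref{alg:main} inside $U_0$, with two changes. The root is $u=0$. The child of a node with feasible $U_N$ is $u'=\Pi(u+\eps f_0)$, where $\Pi$ is the pointwise Euclidean projection onto $\Delta_m$.

Every node is a function of $P_{U_0}x$ with norm at most $1$. For functions, $[u]^2=\frac12\E\|u(x)-u(y_t)\|^2$ with $t=2^{-\ell}$. Since $\Pi$ is $1$-Lipschitz, each step raises $[u]$ by at most $[f]$. So $[u]^2\le J^2L2^{-\ell/2}\le\lambda$ at every node of depth at most $J$, and Lemma~\ref{lem:balance} applies.

Consider a node with feasible $U_N$, and put $\delta=\|u'-u\|$. The projection inequality $\ip{u+\eps f_0-u'}{g_0-u'}\le0$ rearranges to
\[
2\eps\ip{f_0}{g_0-u'}+\delta^2\le\|u-g_0\|^2-\|u'-g_0\|^2.
\]
Suppose the right side is at most $\eps^2$. Then
\[
\ip{f_0}{g_0-u'}+\delta\le\frac\eps2+\delta-\frac{\delta^2}{2\eps}\le\eps.
\]
By \eqref{eq:near}, $\|u'-\Gamma(P_{U_N})u'\|\le\delta+\eps$. Since $\Gamma(P_{U_N})u'$ is $\Delta_m$-valued,
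\[
\acc_f(U_N)\ge\ip{f_0}{\Gamma(P_{U_N})u'}\ge\ip{f_0}{u'}-\delta-\eps\ge\ip{f_0}{g_0}-2\eps.
\]
So a feasible node either records such a subspace or lowers $\|u-g_0\|^2$ by more than $\eps^2$. At the root, $\|u-g_0\|^2\le1$. With Lemma~\ref{lem:filter}, the path argument in the proof of Theorem~\ref{thm:tensor} shows that such a subspace is recorded by depth $J$. The tree does not depend on $g$. By \eqref{eq:g0}, some recorded $V$ therefore has $\acc_f(V)\ge\acc^*-4\eps$.

\textit{Evaluating the nodes.} An \textit{evaluator of error $e$} for $u$ is a randomized procedure $\tilde u$ with $\E\|\tilde u(x)-u(x)\|^2\le e^2$. Here the expectation is over $x$ and the internal randomness, which is fresh at each call. Its pointwise mean $\bar u$ satisfies $\|\bar u-u\|\le e$.

Fix a sample size $M$, and put $\chi=2(\ell+1)/\sqrt M$, where $M$ is large enough that $J\chi\le1$. Averaging $M$ samples in \eqref{eq:mehler} gives an evaluator of error $\chi$ for $f_0$. Suppose $u$ has an evaluator of error $e\le1$. Then $\Pi(u+\eps f_0)$ has one of error $e+\chi$, because $\Pi$ is $1$-Lipschitz.

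For a filtering step, write $(I-A_N(a))\Gamma(P_{U_0})=\sum_i\theta_i\Gamma(B_i)$. This is a contraction, with $2\ell+1$ terms and $\sum_i|\theta_i|\le\ell+1$. Average $M$ independent copies of
\[
\sum_i\theta_i\,\tilde u\big(B_i^\top x+(I-B_i^\top B_i)^{1/2}z_i\big).
\]
The mean of the result is the contraction applied to $\bar u$, so its bias has norm at most $e$. Each argument of $\tilde u$ is a standard Gaussian input, so the variance, averaged over $x$, is at most $(\ell+1)^2(1+e)^2/M\le\chi^2$. This again gives an evaluator of error $e+\chi$.

By induction, every node of depth at most $J$ has an evaluator of error $J\chi$. It makes at most $((2\ell+1)M)^{J+1}$ calls to $f$, and its values have norm at most $(\ell+1)^J$.

\textit{Answering the queries.} For $y=B^\top x+(I-B^\top B)^{1/2}z$, the variable $\ip{\tilde u(x)}{\tilde u(y)}$ is bounded by $(\ell+1)^{2J}$. Its mean is $c_{\bar u}(B)$, which is within $3J\chi$ of $c_u(B)$. Inside $U_0$, Lemma~\ref{lem:balance} needs accuracy $\tau=\lambda/(30R\ell)^3$, and $M=\poly(R\ell/\eps)$ makes $3J\chi\le\tau/2$. By Hoeffding's inequality and a union bound over the $(r/\eps)^{O(rJ)}$ nodes, all queries in the tree are answered accurately with probability $0.98$, using $(\log4L)^{\poly(r/\eps)}$ calls to $f$. The first balancing step averages bounded variables with mean $c_f(B)$. It succeeds with probability $0.98$ using $\poly(d\ell/\lambda_0)$ calls.

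\textit{Selection.} For a recorded $V$, averaging $O(1/\eps^2)$ samples in \eqref{eq:mehler} gives an evaluator of error $\eps/2$ for $\Gamma(P_V)f$. The largest coordinate is a $1$-Lipschitz function. By Hoeffding's inequality, we can thus estimate $\acc_f(V)$ to within $\eps$ for all recorded $V$, with probability $0.98$ and within the stated time. The largest estimate is within $5\eps$ of $\acc^*$, and its subspace has $\acc_f(V)\ge\acc^*-6\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
Let $t_0=\eps^4/L^2$ and $F=\Gamma((1-t_0)I)f$. By \eqref{eq:mehler}, one evaluation of $f$ gives a random point of $\Delta_m$ with mean $F(x)$. For all $k$ and $t\in[0,1]$,
\[
\big(1-(1-t)^k\big)(1-t_0)^{2k}\le\min(1,t/t_0)\le\sqrt{t/t_0}.
\]
So $F$ is $(L/\eps^2)$-regular, and we may apply part (a) to $F$ to obtain $V$.

The operator $\Gamma((1-t_0)I)$ is self-adjoint and preserves the set of $\Delta_m$-valued functions supported on $V$. Hence $\acc_f(V)\ge\acc_F(V)$. For any $L$-regular $\Delta_m$-valued $g$ of input rank at most $r$,
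\[
|\ip{f-F}g|=|\ip f{D(t_0I)g}|\le\ip g{D(t_0I)g}^{1/2}\le(L\sqrt{t_0})^{1/2}=\eps.
\]
Therefore $\acc_f(V)\ge\ip Fg-\eps\ge\ip fg-2\eps$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\end{document}
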